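# Hardness of Mallows Inference with Pairwise Preferences: A Short Proof by Repeated Insertion

Claude

*Autonomous unpublished manuscript*

**Abstract**

Conditioning a ranking model on pairwise comparisons is a basic step in preference learning. Lu and Boutilier (2014) showed that for Mallows models it is intractable: both the insertion probabilities of their exact sampler and the log-likelihood are #P-hard to compute. Their argument rests on the Brightwell–Winkler theorem on counting linear extensions. We prove their result without assuming that theorem. From a bipartite graph we build a family of preferences whose number of consistent rankings is a polynomial in one parameter. The constant term is a known multiple of the number of perfect matchings. The count uses only insertions into a chain and multinomial coefficients. It needs neither the modular arithmetic of the original hardness proof nor the hook-length formula, rational functions and poles of a recent one. We also give short proofs of the guarantees for Lu and Boutilier's approximate sampler.

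**Keywords:** Mallows models, pairwise comparisons, repeated insertion, linear extensions, #P-hardness

## 1. Introduction

Users of search engines and recommender systems rarely supply complete rankings. More often they reveal a few comparisons, and a learner must reason about all rankings that agree with them. Lu and Boutilier (2014) developed sampling and learning methods for Mallows models with such evidence. Their methods rely on approximation and Monte Carlo estimation, a choice justified by a hardness theorem: the exact quantities are #P-hard, even when the model is uniform.

Their proof is brief because it invokes the theorem of Brightwell and Winkler (1991) that counting linear extensions is #P-complete. All of the difficulty lies there, so a simpler proof must deal with that counting problem directly. The simplest earlier treatment we know is that of Arenas et al. (2026), who recover a hard count from a pole of a rational function.

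Our contribution is a construction in which the count is an ordinary polynomial. Each vertex of a bipartite graph receives its own chain of alternatives. Each edge is an alternative that must be inserted into the chain of one of its endpoints. There are $t(t+1)\cdots(t+j-1)$ ways to insert $j$ edges into $t$ slots of a chain. At $t=-c$ this expression vanishes for all $j>c$, so a negative number of slots acts as a *capacity*. Suitable capacities leave only the perfect matchings. The one outside result we use is the #P-hardness of counting those matchings.

Section 2 gives definitions, states the theorem and reviews earlier work. Section 3 contains the whole hardness proof. Section 4, which is independent of it, treats the approximate sampler. Section 5 concludes.

## 2. Preliminaries

We first fix notation for preferences and Mallows models, and then discuss the existing proofs.

### 2.1 Ordinal Preferences

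Let $A$ be a set of $m$ alternatives. A *ranking* is a total order on $A$, and a *preference* $v$ is an acyclic set of comparisons $a\succ b$. We write $\mathrm{tc}(v)$ for its transitive closure and $\Omega(v)$ for the set of rankings consistent with it, that is, its *linear extensions*. The Kendall-tau distance $d(r,\sigma)$ counts the pairs that rankings $r$ and $\sigma$ order differently.

### 2.2 Mallows Models and Inference Problems

A Mallows model with reference ranking $\sigma=\sigma_1\cdots\sigma_m$ and dispersion $\phi\in(0,1]$ assigns probability $P(r\mid\sigma,\phi)\propto\phi^{d(r,\sigma)}$. Its *posterior* given $v$ is the distribution on $\Omega(v)$ defined by

$$P_v(r)=\frac{\phi^{d(r,\sigma)}}{Z_v},\qquad Z_v=\sum_{r\in\Omega(v)}\phi^{d(r,\sigma)}.$$

For a mixture of $K$ models with weights $\pi_i$, the *log-likelihood* of a list $V$ of preferences is

$$\mathcal L=\sum_{v\in V}\ln\sum_{i=1}^K\pi_i\sum_{r\in\Omega(v)}P(r\mid\sigma^{(i)},\phi_i).$$

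Computing this real number means approximating it within $2^{-b}$, where $b$ is given in unary.

Let $r[i]$ be the restriction of $r$ to $\sigma_1,\dots,\sigma_i$. It arises from $r[i-1]$ by inserting $\sigma_i$. For a distribution $Q$ on rankings, the conditional probabilities $Q(r[i]\mid r[i-1])$ are its *insertion probabilities*. Since $r[i]$ determines all earlier restrictions, the chain rule gives

$$Q(r)=\prod_{i=2}^m Q(r[i]\mid r[i-1])\qquad\text{whenever }Q(r)>0.\tag{1}$$

Inserting alternatives with these probabilities therefore samples $Q$ exactly. This is the *generalized repeated insertion model (GRIM)* of Lu and Boutilier (2014, Theorem 8), which extends the model of Doignon et al. (2004).

Our goal is the following theorem. As in the original, hardness is under polynomial-time Turing reductions.

**Theorem 1 (Lu and Boutilier 2014, Proposition 10 and Theorem 22)** *The following problems are #P-hard:*

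*(a) given $v$ and $\sigma$, computing a specified insertion probability of $P_v$, even when $\phi=1$;*

*(b) computing $\mathcal L$, even for a single preference, with $K=1$ and $\phi=1$.*

We reduce from the 0–1 permanent.

**Theorem 2 (Valiant 1979)** *Computing the number $\mathrm{pm}(G)$ of perfect matchings of a bipartite graph $G$ is #P-hard.*

### 2.3 Related Work

Brightwell and Winkler (1991) use linear extensions to count the satisfying assignments of a formula modulo many primes, and then apply the Chinese remainder theorem. Dittmer and Pak (2020) build on their result, again with primes, to obtain hardness for orders of height two.

The closest work is that of Arenas et al. (2026, Section 4), who reduce from counting exact covers by 3-sets. They make $q$ copies of each point, split the count according to the ordering of the sets, and evaluate each part by the hook-length formula for trees. The normalized sum is a rational function of $q$. They find a common denominator, interpolate the numerator, and isolate the exact covers by comparing pole orders at a negative value of $q$. We share their idea of moving a size parameter to a value with no combinatorial meaning. Our set of alternatives, however, stays fixed as the parameter varies. The count itself is then a polynomial, and there is no denominator to clear or limit to take. Their proof also yields height two. Ours does not, and Theorem 1 does not require it.

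Evaluating rising factorials at negative integers is a classical form of combinatorial reciprocity (Stanley, 1974). Loots (2026) expands the number of linear extensions of an interval order in rising factorials, and observes that a gap with parameter $-1$ holds at most one element. He proves that this counting problem is equivalent to computing permanents of matrices with consecutive ones in each row. The hardness of those special permanents is a separate result, for which he refers to a recent preprint. Giving each vertex its own chain lets us handle arbitrary bipartite graphs. The encoding of matchings as orientations with prescribed degrees is also standard (see, e.g., Mihail and Winkler, 1996).

On the tractable side, Lebanon and Mao (2008) give a closed form for $Z_v$ when $v$ is a partitioned preference. Huang et al. (2012) condition on the same kind of evidence in riffle independent models.

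## 3. Intractability of Exact Inference

We construct preferences from a graph, count their consistent rankings, and then extract the number of perfect matchings.

### 3.1 From Graphs to Preferences

Let $G$ be a bipartite graph with sides $T$ (top) and $B$ (bottom) and $M\ge1$ edges. We may assume that $|T|=|B|$ and that no vertex is isolated, since otherwise $\mathrm{pm}(G)=0$. Give each vertex $x$ the *capacity*

$$c_x=\begin{cases}1&\text{if }x\in T,\\ \deg(x)-1&\text{if }x\in B.\end{cases}$$

Then $0\le c_x\le M$ and $\sum_x c_x=|T|+M-|B|=M$. Put

$$t_x(k)=(c_x+1)k-c_x,\qquad L=(M+1)^2.$$

The function $t_x$ has degree one, with $t_x(0)=-c_x$ and $1\le t_x(k)\le L$ for $k=1,\dots,M+1$.

**Definition 3** *The alternatives are a pivot $z$, the edges of $G$, and $L$ further alternatives $x_1,\dots,x_L$ for each vertex $x$. For $k=1,\dots,M+1$, the preference $v_k$ consists of the comparisons*

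$$\begin{aligned}
&x_L\succ\cdots\succ x_1\succ z&&\text{for }x\in T,\\
&z\succ y_1\succ\cdots\succ y_L&&\text{for }y\in B,\\
&x_{t_x(k)}\succ e\succ y_{t_y(k)}&&\text{for each edge }e=xy\text{ with }x\in T,\ y\in B.
\end{aligned}$$

Each $v_k$ has polynomial size. It is acyclic, since we can list the top chains first, then the pivot and the edges, and then the bottom chains. Changing $k$ only moves the points at which the edges are attached.

### 3.2 Counting by Insertion

An *orientation* assigns each edge to one of its endpoints. The *load* $j_x$ is the number of edges assigned to $x$. For a load vector $\mathbf j=(j_x)$, define the following product of two multinomial coefficients, which does not depend on $k$:

$$W(\mathbf j)=\prod_{S\in\{T,B\}}\frac{\bigl(\sum_{x\in S}(L+j_x)\bigr)!}{\prod_{x\in S}(L+j_x)!}.$$

Write $t^{\overline j}=t(t+1)\cdots(t+j-1)$, with $t^{\overline 0}=1$.

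**Proposition 4** *For $k=1,\dots,M+1$ we have $|\Omega(v_k)|=N(k)$, where*

$$N(k)=\sum_{\text{orientations}}W(\mathbf j)\prod_x t_x(k)^{\overline{j_x}}\tag{2}$$

*is a polynomial in $k$ of degree at most $M$.*

**Proof** A ranking in $\Omega(v_k)$ determines an orientation: assign an edge to its top endpoint if it is ranked above $z$, and to its bottom endpoint otherwise. We count the rankings that give a fixed orientation.

Let the *group* of $x$ consist of $x_1,\dots,x_L$ and the $j_x$ edges assigned to $x$. The groups of top vertices must lie above $z$, and those of bottom vertices below it. Once this holds, the comparison between an edge and the chain of its other endpoint is satisfied automatically. Every remaining comparison lies within one group.

To order the group of $x$, start with its chain and insert its edges one at a time. Each must go on the side of $x_{t_x(k)}$ that faces the pivot. The first edge has $t_x(k)$ available slots, and each insertion creates one more. The group thus has $t_x(k)^{\overline{j_x}}$ valid orders.

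The groups on each side of $z$ can then be interleaved freely, in $W(\mathbf j)$ ways altogether. This proves Equation 2. Each of its terms has degree $\sum_x j_x=M$. ■

### 3.3 Recovering Perfect Matchings

There is no preference $v_0$, but we can still evaluate the polynomial at $k=0$.

**Proposition 5** *With $\mathbf c=(c_x)$, we have $N(0)=(-1)^M\,\mathrm{pm}(G)\,W(\mathbf c)\prod_x c_x!$.*

**Proof** At $k=0$, vertex $x$ contributes the factor $(-c_x)(-c_x+1)\cdots(-c_x+j_x-1)$, which is zero if $j_x>c_x$. Loads and capacities both sum to $M$, so only orientations with $\mathbf j=\mathbf c$ survive. Each contributes

$$W(\mathbf c)\prod_x(-1)^{c_x}c_x!=(-1)^M\,W(\mathbf c)\prod_x c_x!.$$

An orientation is determined by the set $F$ of edges assigned to their top endpoints. The condition $\mathbf j=\mathbf c$ says that each top vertex receives exactly one of its edges, and each bottom vertex receives all but one. Equivalently, every vertex lies on exactly one edge of $F$, that is, $F$ is a perfect matching. ■

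The $(M+1)$st finite difference of a polynomial of degree at most $M$ is zero, so $\sum_{k=0}^{M+1}(-1)^k\binom{M+1}{k}N(k)=0$. Solving for $N(0)$ expresses the entire reduction as one identity:

$$\mathrm{pm}(G)=\frac{1}{W(\mathbf c)\prod_x c_x!}\sum_{k=1}^{M+1}(-1)^{M+1-k}\binom{M+1}{k}\,|\Omega(v_k)|.\tag{3}$$

**Example 1** *Let $G$ be a single edge $e=xy$, so that $t_x(k)=2k-1$ and $t_y(k)=k$. The two chains and the pivot form one chain, in which $e$ has $3k-1$ admissible slots. Here $W(\mathbf c)=1$, and Equation 3 gives $\mathrm{pm}(G)=-2\cdot2+5=1$.*

It remains to pass from counting to inference, which we do as Lu and Boutilier do.

**Proof of Theorem 1** All integers in Equation 3 have polynomially many bits, and all but the $|\Omega(v_k)|$ can be computed directly from $G$ in polynomial time. By Theorem 2, computing $|\Omega(v)|$ is therefore #P-hard. We reduce this problem to (a) and to (b), taking $\phi=1$ and any $\sigma$.

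(a) Find some $r\in\Omega(v)$ by topological sorting. The posterior is uniform on $\Omega(v)$, so by Equation 1 the $m-1$ insertion probabilities of $r$ have product $1/|\Omega(v)|$.

(b) For $V=(v)$ and $K=1$ we have $\mathcal L=\ln(|\Omega(v)|/m!)$. Request an approximation $\tilde{\mathcal L}$ with error at most $\varepsilon=1/(8\,m!)$, which takes $O(m\log m)$ bits of precision. Then

$$\bigl|\,m!\exp(\tilde{\mathcal L})-|\Omega(v)|\,\bigr|\le m!\,(\exp(\varepsilon)-1)\le\tfrac14.$$

Evaluating $m!\exp(\tilde{\mathcal L})$ within $1/8$ takes polynomial time, and rounding the result gives $|\Omega(v)|$. ■

## 4. Guarantees for Approximate Sampling

Lu and Boutilier complement their hardness theorem with an approximate sampler, AMP. Its guarantees also have short direct proofs.

Let $J_i$ be the set of positions at which $\sigma_i$ can be inserted into $r[i-1]$ without violating $\mathrm{tc}(v)$. AMP picks $j\in J_i$ with probability proportional to $\phi^{i-j}$. The set $J_i$ is nonempty: by transitivity, each placed alternative that must precede $\sigma_i$ is already ahead of each one that must follow it. The possible runs thus correspond one-to-one to the rankings in $\Omega(v)$. Insertion at position $j$ creates $i-j$ disagreements with $\sigma$, so AMP outputs $r\in\Omega(v)$ with probability

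$$\hat P_v(r)=\frac{\phi^{d(r,\sigma)}}{D(r)},\qquad D(r)=\prod_{i=1}^m\sum_{j\in J_i}\phi^{i-j}.\tag{4}$$

### 4.1 Partitioned Preferences

A preference is *partitioned* if $A$ splits into an ordered list of blocks such that $\mathrm{tc}(v)$ contains $a\succ b$ exactly when the block of $a$ precedes that of $b$. The original proof of the next result computes $D(r)$ and matches it against the formula of Lebanon and Mao (2008). It is enough to see that $D(r)$ is constant.

**Proposition 6 (Lu and Boutilier 2014, Proposition 16)** *If $v$ is partitioned, then $\hat P_v=P_v$.*

**Proof** Among $\sigma_1,\dots,\sigma_{i-1}$, suppose that $p$ lie in blocks preceding that of $\sigma_i$, and that $q$ lie in its own block. Then $J_i=\{p+1,\dots,p+q+1\}$, regardless of the earlier insertions. Hence $D(r)$ does not depend on $r$. The distributions $\hat P_v$ and $P_v$ are proportional, and so they are equal. ■

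In particular $Z_v=D(r)$ for partitioned $v$. Taking $v=\emptyset$ gives $Z_\emptyset=\prod_{i=1}^m(1+\phi+\cdots+\phi^{i-1})$.

### 4.2 Arbitrary Preferences

Let $d(v,\sigma)$ count the comparisons of $\mathrm{tc}(v)$ that disagree with $\sigma$, and let $u$ count the pairs that $\mathrm{tc}(v)$ leaves incomparable. Let $X$ be a maximum antichain, $Y$ the set of alternatives preferred under $\mathrm{tc}(v)$ to some member of $X$, and $R$ the remaining alternatives. Let $\delta$ count the pairs from different parts that $\sigma$ ranks contrary to the order $Y,X,R$. Finally, for $S\subseteq A$, let $Z_S$ be the posterior normalization constant with $\mathrm{tc}(v)$ and $\sigma$ restricted to $S$, taken to be $1$ if $S$ is empty.

**Proposition 7 (Lu and Boutilier 2014, Theorems 17 and 19 and Corollary 20)** *For $r\in\Omega(v)$ we have $\hat P_v(r)/P_v(r)=Z_v/D(r)$, where*

$$\phi^\delta Z_YZ_R\prod_{i=1}^{|X|}(1+\phi+\cdots+\phi^{i-1})\;\le\;Z_v\;\le\;\phi^{d(v,\sigma)}(1+\phi)^u.$$

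**Proof** The ratio follows from Equation 4. A ranking is determined by the set of pairs on which it disagrees with $\sigma$. For a ranking in $\Omega(v)$, this set consists of $d(v,\sigma)$ forced pairs and a subset of the $u$ incomparable pairs. Summing over all subsets gives the upper bound.

For the lower bound we follow the original argument. Anything preferred to a member of $X\cup Y$ lies in $Y$. Concatenating consistent rankings of $Y$, $X$ and $R$ therefore gives distinct members of $\Omega(v)$, with total weight $\phi^\delta Z_YZ_XZ_R$. Since $X$ is unconstrained, the formula at the end of Section 4.1 evaluates $Z_X$. ■

## 5. Conclusion and Future Work

The hardness of Mallows inference with pairwise evidence follows from Equation 3, which writes the number of perfect matchings as an alternating sum of $M+1$ counts of rankings. The same identity proves the Brightwell–Winkler theorem. Its derivation needs only one insertion count and the zeros of a rising factorial.

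Like the original proof, ours produces hard instances with $\phi=1$. For a fixed $\phi<1$, interleavings are weighted by their disagreements with $\sigma$, and Proposition 4 no longer applies as it stands. It would be interesting to find an equally direct identity in that case.
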